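# The price of identifying the best policy in adversarial stochastic shortest path problems with unknown transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study loop-free stochastic shortest path problems with unknown transition probabilities, where the reward functions are fixed in advance by an adversary and revealed after each episode. Regret of order $\sqrt T$ against the best policy in hindsight is attainable in $T$ episodes. We show that a learner attaining it cannot tell, to the same accuracy, which policy is best or how much it earned.

Let $N$ be the number of state-action pairs, and let the number of layers $L$ be at least logarithmic in the number of states and at most a sixth of it. If a learner has expected regret at most $R$, where $L\sqrt{NT}\le R\le LT$, then its worst-case error in either task is $\Omega(L\sqrt{NT}\,(LT/R)^{1/4})$. For $T\ge N^{16}$ we attain this trade-off up to logarithmic factors. Thus $\sqrt T$ regret goes with an error of order $T^{5/8}$, although order $\sqrt T$ suffices if either the transitions are known or the reward is constant. We also show that the optimal exponent of $T$ for the absolute value of the regret is $2/3$.

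## 1 Introduction

This paper concerns what a learner can know about the policy it competes with. In online Markov decision processes (Even-Dar et al., 2009), the state evolves according to fixed probabilities while the rewards change arbitrarily. Neu, György and Szepesvári (2012) treated unknown probabilities in the loop-free stochastic shortest path (SSP) problem with state space $\mathcal X$ and action space $\mathcal A$. Their algorithm, "follow the perturbed optimistic policy" (FPOP), has regret $\tilde O(L|\mathcal X||\mathcal A|\sqrt T)$. Here and below, a tilde hides logarithmic factors.

The bound was improved by Rosenberg and Mansour (2019) and, in its dependence on $|\mathcal X|$, by Tiapkin et al. (2025). Li and Tsuchiya (2026) and Zhang (2026) reached the leading term $\tilde O(L\sqrt{|\mathcal X||\mathcal A|T})$, even under bandit feedback. This matches the lower bound for a constant reward (Domingues et al., 2021). In terms of regret, then, changing rewards cost essentially nothing extra.

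The analysis of FPOP suggests a different improvement. As its authors note in their conclusions, it estimates two quantities: the value earned by the learner and the value of the best policy. The second estimate is optimistic, so it is controlled on one side only. Can it be made accurate on both sides? Can the learner name the best policy? An inventory manager facing arbitrary prices, for example, would like to finish the year knowing which ordering rule was best and what it would have earned.

These questions are easy when only one source of difficulty is present. With known transitions, dynamic programming answers them exactly. With a constant reward, the learner can report a randomly chosen past policy and its own total reward. We show that the two sources together change the rate. Table 1 gives the comparison.

| reward | feedback | transition | error | source |
|---|---|---|---|---|
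| adversarial | full | known | $0$ | dynamic programming |
| constant | full | unknown | $\tilde\Theta(T^{1/2})$ | standard |
| adversarial | full | unknown | $\tilde\Theta(T^{5/8})$ | Theorems 1 and 3 |
| adversarial | full, learner is FPOP | unknown | $\tilde\Omega(T^{2/3})$ | Proposition 1 |
| adversarial | bandit | known | $\tilde\Omega(T^{3/4})$ | Proposition 2 |

*Table 1: Worst-case error, in total reward over $T$ episodes, of identifying the best policy in hindsight subject to $\tilde O(\sqrt T)$ regret. Only the dependence on $T$ is shown.*

The closest earlier work concerns bandits. Bubeck et al. (2009) and Zhong et al. (2021) trade regret against the quality of a recommended arm in terms of the gaps between arms, and the latter also treat adversarial bandits. Simchi-Levi and Wang (2023) trade regret against the error in estimating the gaps. Abbasi-Yadkori et al. (2018) study identification of the best arm in hindsight without a regret constraint. In an adversarial bandit, an unobserved reward is lost for good. In our problem every reward function is revealed, and the only unknown is a fixed transition function that can be sampled at any time. To our knowledge, no trade-off was known in this case.

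### 1.1 Our contributions

Our main result is the lower bound $\Omega(L\sqrt{NT}(LT/R)^{1/4})$, where $N=|\mathcal X||\mathcal A|$ (Theorem 1). Under the size conditions in the abstract, it applies to every learner, including the minimax algorithms above. It needs only one change in the reward function.

For $T\ge N^{16}$ the bound is tight in $L,N,T$ and $R$, up to logarithmic factors. At the minimax regret, the optimal error is therefore $\tilde\Theta(LN^{3/8}T^{5/8})$. When $R$ exceeds $L|\mathcal X|\sqrt{|\mathcal A|T}$ by a logarithmic factor, we give an efficient algorithm that reports a policy after every episode and adapts to how much the rewards vary (Theorem 3). Smaller values of $R$ are handled using the algorithm of Li and Tsuchiya as a subroutine (Theorem 4).

The same construction shows that the regret bound of Neu et al. has no two-sided version: the expected absolute regret of every learner is $\Omega(T^{2/3})$ (Theorem 2). Two-sided bounds for full-information online learning were studied by Gofer and Mansour (2016) and Guzmán et al. (2021).

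Several ingredients are borrowed. The graph in the lower bound is of the kind used by Jaksch et al. (2010) and Domingues et al. (2021). Our algorithm pays for exploration with negative regret, an idea used by Qian and Wei (2026) for dynamic regret and related to conservative bandits (Wu et al., 2016). It takes gradient steps (Zinkevich, 2003) with a predictable term (Rakhlin and Sridharan, 2013) over occupancy measures (Zimin and Neu, 2013). It also uses inverse-count bonuses (Ménard et al., 2021) and the nested confidence sets of Neu et al.

## 2 Problem formulation

The state space is a disjoint union $\mathcal X_0\cup\dots\cup\mathcal X_L$ with $\mathcal X_0=\{x_0\}$ and $\mathcal X_L=\{x_L\}$. The unknown transition function $P(x'|x,a)$ leads from each layer to the next. The reward functions $r_1,\dots,r_T:\mathcal X\times\mathcal A\to[0,1]$ are fixed in advance. The learner knows $T$, $\mathcal A$ and the layers.

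A policy assigns a distribution over actions to each state. In episode $t$ the learner selects a policy $\pi_t$, possibly at random, and follows it from $x_0$ to $x_L$. It observes its path and then the whole of $r_t$. Let $v_t(\pi)$ be the expected sum of $r_t$ along a path generated by $\pi$, and put
$$V_t(\pi)=\sum_{s\le t}v_s(\pi),\qquad V_t^*=\max_\pi V_t(\pi).$$

After episode $t$, the learner may report a policy $\hat\pi_t$ and a number $\hat V_t$. Its *regret*, *identification error* and *evaluation error* are
$$\mathrm{Reg}_t=V_t^*-\sum_{s\le t}v_s(\pi_s),\qquad \mathrm{Id}_t=V_t^*-V_t(\hat\pi_t),\qquad \mathrm{Ev}_t=|V_t^*-\hat V_t|.$$
We measure the variability of the rewards by
$$D_t=\sum_{s\le t}\max_\pi v_s(\pi)-V_t^*,$$
which is zero for a constant reward and never exceeds $Lt$.

Theorems 1 and 2 assume that
$$|\mathcal A|\ge2,\qquad 2\lceil\log_{|\mathcal A|}|\mathcal X|\rceil+2\le L\le|\mathcal X|/6. \tag{1}$$
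Their worst case ranges over all layered problems with the given $L$, $|\mathcal X|$ and $|\mathcal A|$. Unless we say that the sizes are fixed, $C$ and the constants in $O(\cdot)$ are universal.

## 3 Tools for SSPs

A *subkernel* $Q$ is a layered transition function whose rows sum to at most one. The occupancy measure $\mu=\mu(\pi,Q)$ is defined by
$$\mu(x_0)=1,\qquad \mu(x,a)=\mu(x)\pi(a|x),\qquad \mu(x')=\sum_{x,a}\mu(x,a)Q(x'|x,a).$$
We regard $\mu$ as a vector indexed by the pairs $(x,a)$ with $x\ne x_L$. For fixed $Q$, these vectors form a polytope, and a policy is recovered from its vector by normalizing at each state. Write $W(f,\pi,Q)=\langle\mu(\pi,Q),f\rangle$, so that $v_t(\pi)=W(r_t,\pi,P)$.

All our lower bounds use the following standard fact.

**Lemma 1.** *Suppose two environments differ only in one Bernoulli parameter, which is $1/2$ in the first and $1/2\pm\varepsilon$ in the second, with $\varepsilon\le1/4$. If the learner samples this variable $n$ times in expectation in the first environment, then the two laws of its history and reports are within $\varepsilon\sqrt{2n}$ in total variation.*

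*Proof.* By the chain rule, their relative entropy is $-\frac n2\ln(1-4\varepsilon^2)\le4n\varepsilon^2$. Apply Pinsker's inequality. ∎

For the upper bounds we compare $P$ with a subkernel.

**Lemma 2.** *Call a transition bad if $Q(x'|x,a)<(1-\frac1{2L})P(x'|x,a)$. Let $\gamma(x,a)$ be the $P$-probability of a bad transition from $(x,a)$. If $0\le f\le F$, then*
$$W(f,\pi,P)\le2W(f+LF\gamma,\pi,Q).$$

*Proof.* Since $(1-\frac1{2L})^L\ge\frac12$, an initial segment of a path with no bad transition has $P$-probability at most twice its $Q$-weight. So the pairs visited before the first bad transition contribute at most $2W(f,\pi,Q)$. For the same reason, a bad transition occurs with probability at most $2W(\gamma,\pi,Q)$. At most $LF$ is collected after it. ∎

## 4 The lower bound: a late tie

The idea is to make one known route slightly better than all the uncertain ones, and then remove its advantage during the last $m$ episodes. Ignoring $L$ and $N$, the advantage is about $m/T$ per episode. The learner cannot count on its removal, so it can afford only about $RT/m$ early trials of the uncertain routes. Afterwards there is time for just $m$ more. The choice $m=\sqrt{RT}$ leaves it with about $\sqrt{RT}$ samples to resolve a tie.

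**Theorem 1.** *Assume (1), $L\sqrt{NT}\le R\le LT$ and $D\ge0$. Put*
$$\rho=1+\min\{D/R,\sqrt{LT/R}\}.$$
*Suppose that a learner has $\mathbb E\,\mathrm{Reg}_T\le R$ on every problem with a constant reward function. Then there is a problem whose reward function changes at most once, with $D_T\le D$, on which*
$$\mathbb E\,\mathrm{Id}_T\ge\frac{L\sqrt{NT\rho}}{650}.$$
*The same statement holds for $\mathrm{Ev}_T$. In particular, with no restriction on $D_T$, both worst-case errors are at least $L\sqrt{NT}(LT/R)^{1/4}/650$.*

### 4.1 The environment

Let $S=\lfloor|\mathcal X|/4\rfloor$, $d=\lceil\log_{|\mathcal A|}S\rceil$ and $H=L-1-d$. By (1), $H\ge L/2$.

Layers $0,\dots,d$ form a deterministic tree with $\lceil S/|\mathcal A|^{d-l}\rceil$ nodes in layer $l$, in which the learner can reach any of the $S$ leaves. Layers $d+1,\dots,L-1$ contain three disjoint chains of $H$ states, called *good*, *bad* and *safe*. Every action moves along the current chain, and all chains end in $x_L$. This uses at most $2S+d+3H+1\le|\mathcal X|$ states. The remaining states are unreachable.

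One leaf-action pair leads to the safe chain. The other $J=S|\mathcal A|-1$ pairs are *risky*. Since (1) gives $|\mathcal X|\ge24$ and $N\ge48$, we have $J\ge7N/32-1\ge N/6$.

Under $P_0$, each risky pair leads to the good or the bad chain with probability $1/2$ each. Under $P_j$, for $1\le j\le J$, pair $j$ instead leads to the good chain with probability $1/2+\varepsilon$.

States of the good chain always pay $1$. All other states off the safe chain pay $0$. For an integer $0\le m\le T/2$, let
$$\Delta=\frac m{2(T-m)}\le\frac12 .$$
We use two reward sequences.

- In the *steady* sequence, the safe states always pay $1/2+\Delta$.
- In the *falling* sequence, they pay $1/2+\Delta$ for $T-m$ episodes and $0$ afterwards.

In the falling sequence, the safe pair and each unperturbed risky pair have total value $HT/2$. Under $P_j$, pair $j$ is better by $HT\varepsilon$.

### 4.2 Proof of Theorem 1

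Let $\rho'=\rho-1$. We first choose $m$ so that, under $P_0$ and the falling sequence, the expected number $n$ of episodes using a risky pair satisfies
$$n\le33T/\rho. \tag{2}$$

If $\rho'<1$, take $m=0$ and use $n\le T$.

Otherwise take $m=\lfloor\rho'R/(2L)\rfloor$. Since $R/L\ge\sqrt{NT}\ge48$ and $\rho'^2\le LT/R$,
$$\frac{\rho'R}{4L}\le m\le\frac T{2\rho'}\le\frac T2 .$$
Under $P_0$ and the steady sequence, the expected regret is $H\Delta$ times the expected number of risky episodes. That number is therefore at most
$$\frac R{H\Delta}\le\frac{4RT}{Lm}\le\frac{16T}{\rho'}.$$
The two sequences agree for $T-m$ episodes, so $n\le16T/\rho'+m\le16.5\,T/\rho'$. As $\rho\le2\rho'$, this proves (2).

From now on use the falling sequence. Under each of $P_0,\dots,P_J$, a best risky pair is optimal in hindsight. Hence $D_T\le H\Delta(T-m)=Hm/2\le D$.

Set $\varepsilon=\frac1{33}\sqrt{J\rho/T}$. The assumptions give $T\ge N$ and $\rho\le2(T/N)^{1/4}$, so $\varepsilon\le1/4$. Let $\delta_j$ be the total variation distance between the laws induced by $P_0$ and $P_j$. Lemma 1, concavity and (2) give
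$$\frac1J\sum_j\delta_j\le\varepsilon\sqrt{2n/J}\le\sqrt{2/33}<\frac14 .$$

Let $p_j$ be the probability that the reported policy uses pair $j$, so that $\sum_jp_j\le1$. Under $P_j$ we have $\mathrm{Id}_T=HT\varepsilon(1-p_j)$. Moreover,
$$\frac1J\sum_j\mathbb E_jp_j\le\frac1J+\frac14\le\frac34.$$
Thus $\mathbb E_j\,\mathrm{Id}_T\ge HT\varepsilon/4$ for some $j$.

For evaluation, take $j$ with $\delta_j\le1/4$. The values of $V_T^*$ under $P_0$ and $P_j$ differ by $HT\varepsilon$. Integrating the triangle inequality against the common part of the two laws gives
$$\mathbb E_0\,\mathrm{Ev}_T+\mathbb E_j\,\mathrm{Ev}_T\ge\tfrac34HT\varepsilon .$$
So one of these errors is also at least $HT\varepsilon/4$. Finally, $HT\varepsilon/4\ge L\sqrt{NT\rho}/(264\sqrt6)$, and $264\sqrt6<650$. ∎

### 4.3 Two-sided regret, FPOP and bandit feedback

Changing the reward halfway through gives three further results, proved in Appendix A.

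**Theorem 2.** *Assume (1), and let $T\ge8N$ be even. For every learner there is a problem with $\mathbb E|\mathrm{Reg}_T|\ge LN^{1/3}T^{2/3}/200$. For fixed $L,\mathcal X,\mathcal A$, some learner has $\mathbb E|\mathrm{Reg}_T|=\tilde O(T^{2/3})$ on every problem.*

Both sources of difficulty are again needed. With known transitions, exponential weights has absolute regret of order $\sqrt T$, as explained in Appendix A. With a constant reward, the regret is never negative.

**Proposition 1.** *Let $T$ be even. Run FPOP with confidence parameter $1/T$ and exponential perturbations of mean at most $\sqrt T$. Whatever reports are computed from its history, its worst-case expected identification and evaluation errors are $\Omega(T^{2/3}/\ln^{1/4}T)$, already with five states and two actions.*

For large $T$, this covers the tuning in Theorem 2 of Neu et al. (2012). The next bound is a standard kind of bandit argument, included for comparison.

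**Proposition 2.** *Let $L=1$, $|\mathcal A|=2$, $R\ge1$ and let $T$ be even. Suppose that only the reward of the chosen action is observed. A learner with expected regret at most $R$ on all sequences has $\mathbb E\,\mathrm{Id}_T\ge T/(70\sqrt R)-\sqrt T$ on some sequence.*

## 5 The algorithm: spend the surplus

The lower bound suggests how to match it. A policy that trails by little can be tried often at small cost. If a policy recovers from far behind, the learner can exploit the recovery and earn more than any fixed policy. It can then spend this surplus on exploration.

Throughout, $\iota=\ln(8|\mathcal X|NT^3)$.

### 5.1 A lower estimate of the transition function

Let $n_t(x,a)$ count the visits to $(x,a)$ before episode $t$, and put $b_t=1/\max\{1,n_t\}$. Let $\hat P^{(k)}(\cdot|x,a)$ be the empirical distribution of the first $k$ transitions from $(x,a)$. Define
$$\underline P_t(x'|x,a)=\max_{1\le k\le n_t(x,a)}\Big(\sqrt{\hat P^{(k)}(x'|x,a)}-\sqrt{\iota/k}\Big)_+^2,$$
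where an empty maximum is zero. If a row would sum to more than one, keep its previous value. This never happens on the high-probability event used below.

The subkernels $\underline P_t$ are entrywise nondecreasing in $t$. Write
$$\underline v_t(\pi)=W(r_t,\pi,\underline P_t),\qquad u_t(\pi)=W(b_t,\pi,\underline P_t),\qquad \ell_t(\pi)=1-\mu(\pi,\underline P_t)(x_L).$$
Thus $u_t(\pi)$ measures how poorly $\pi$ has been explored, and $\ell_t(\pi)$ is the mass it loses under $\underline P_t$. We estimate the learner's total from below, and the best total from above, by
$$G_t=\sum_{s\le t}\underline v_s(\pi_s),\qquad \overline V_t=\max_\pi\Big\{W\Big(\sum_{s\le t}r_s,\pi,\underline P_{t+1}\Big)+Lt\,\ell_{t+1}(\pi)\Big\}.$$

### 5.2 Regular and spare episodes

**Algorithm 1.**

**Input:** horizon $T$ and regret budget $R$.

**Initialization:** $\lambda=R/(16N\iota)$, $\eta=\sqrt{L/(NT)}$, $y=0$ and $G_0=\overline V_0=0$.

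**For** $t=1,\dots,T$:

1. If $G_{t-1}>\overline V_{t-1}$, the episode is *spare*. Follow a policy $\pi_t$ maximizing $u_t$.
2. Otherwise the episode is *regular*.
   - Let $q_t$ be the Euclidean projection of $y+\eta\lambda b_t$ onto the polytope of vectors $\mu(\pi,\underline P_t)$.
   - Follow a policy $\pi_t$ with $\mu(\pi_t,\underline P_t)=q_t$.
   - After observing $r_t$, set $y=q_t+\eta r_t$.
3. Report the pair $(\hat\pi_t,\hat V_t)$ given by Lemma 8.

Each episode requires at most one convex quadratic program and $O(\ln T)$ dynamic programs.

**Theorem 3.** *Let $32L|\mathcal X|\iota\sqrt{|\mathcal A|T}\le R\le LT$, and put $\rho_t=1+\min\{D_t/R,\sqrt{Lt/R}\}$. With probability at least $1-1/T$, Algorithm 1 satisfies, for all $t\le T$,*
$$\mathrm{Reg}_t\le\tfrac34R,\qquad \max\{\mathrm{Id}_t,\mathrm{Ev}_t\}\le C\Big(L\iota\sqrt{Nt\rho_t}+L^5|\mathcal X|N\iota^2\rho_t\Big).$$
*Its expected regret is at most $R$. If $T\ge N^{16}$, both expected errors at time $T$ are $O(L\sqrt{NT\rho_T}\ln T)$.*

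For such $R$ and $T$, this matches Theorem 1 up to a logarithm for every $D$, without knowledge of $D$. The next theorem, proved in Appendix D, extends the worst-case bound down to the minimax regret.

**Theorem 4.** *There is a universal $C$ such that, if $T\ge N^{16}$ and $CL\sqrt{NT}\ln^2T\le R\le LT$, some learner satisfies, on every problem,*
$$\mathbb E\,\mathrm{Reg}_T\le R,\qquad \mathbb E\max\{\mathrm{Id}_T,\mathrm{Ev}_T\}\le CL\sqrt{NT}\,(LT/R)^{1/4}\ln T .$$

## 6 Analysis

We prove Theorem 3 through a series of lemmas. The main step is Lemma 7, which shows that the best policy in hindsight has been explored sufficiently.

Let $h_t$ be the optimal value function under $P$ for the average reward $\bar r_t=\frac1t\sum_{s\le t}r_s$. Let $\pi_t^*$ be a policy that is greedy for $h_t$ at every state. Both are deterministic objects, and $V_t(\pi_t^*)=V_t^*$. Let $\sigma_t^2(x,a)$ be the variance of $h_t$ under $P(\cdot|x,a)$.

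Write $\zeta_t$ for the sum of $b_t$ along the path of episode $t$, and $\mathbb E_t$ for expectation given the preceding episodes. As usual, we draw an independent sequence of successors for each pair in advance, so that $\hat P^{(k)}$ is defined for every $k$.

**Lemma 3.** *For any learner, there is an event $\mathcal E$ of probability at least $1-1/T$ on which the following hold, entrywise and for all $k,t\le T$:*
$$\big|\sqrt{\hat P^{(k)}}-\sqrt P\big|\le\sqrt{\iota/k}, \tag{3}$$
$$|(\hat P^{(k)}-P)h_t|\le\sigma_t\sqrt{2\iota/k}+L\iota/k, \tag{4}$$
$$\sum_{s\le T}\mathbb E_s\zeta_s\le4N\iota. \tag{5}$$

The proof is in Appendix B. For the rest of this section we work on $\mathcal E$. Put $\kappa=16L^2|\mathcal X|\iota/\lambda$.

**Lemma 4.** *For any learner and all $t$ and $\pi$:*

- *(a) $0\le P-\underline P_t\le4\sqrt{\iota Pb_t}$ entrywise.*
- *(b) $0\le W(r,\pi,P)-W(r,\pi,\underline P_t)\le L\ell_t(\pi)$ for every reward function $r$.*
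- *(c) $L\ell_t(\pi)\le4L\sqrt{|\mathcal X|\iota u_t(\pi)}\le\frac\lambda4u_t(\pi)+\kappa$.*
- *(d) $V_t^*\le\overline V_t\le\max_{\pi'}\sum_{s\le t}\big(v_s(\pi')+L\ell_s(\pi')\big)$.*

*Proof.* By (3), $0\le\sqrt P-\sqrt{\underline P_t}\le2\sqrt{\iota b_t}$. This also holds for unvisited pairs. Multiplying by $\sqrt P+\sqrt{\underline P_t}\le2\sqrt P$ gives (a).

The vector $\mu(\pi,P)-\mu(\pi,\underline P_t)$ is nonnegative and has mass at most $\ell_t(\pi)$ in each layer. This gives (b).

For (c), write $\mu=\mu(\pi,\underline P_t)$. Part (a) and two applications of Cauchy–Schwarz give
$$\ell_t(\pi)=\sum_{x,a,x'}\mu(x,a)(P-\underline P_t)(x'|x,a)\le4\sum_l\sum_{x\in\mathcal X_l,\,a}\mu(x,a)\sqrt{\iota|\mathcal X_{l+1}|b_t(x,a)}\le4\sqrt{|\mathcal X|\iota u_t(\pi)}.$$
The second inequality in (c) is the arithmetic–geometric mean inequality.

Part (d) follows from (b), because $\ell_s(\pi')$ is nonincreasing in $s$. ∎

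The next lemma, proved in Appendix B, controls the gradient steps. The bonus is known before the step, so its size does not enter the bound.

**Lemma 5.** *Let $T\ge L$. For $k\le T$, let $\mathcal K_k$ be a compact convex set of vectors with entries in $[0,1]$ and sum at most $L$. Let $\|f_k\|_2\le F$, let $g_k$ be arbitrary, and put $\eta=\sqrt{L/T}/F$. Starting from $y_1=0$, let $q_k$ be the projection of $y_k+\eta g_k$ onto $\mathcal K_k$, and let $y_{k+1}=q_k+\eta f_k$. If $c_k\in\mathcal K_k$ is entrywise nondecreasing in $k$, then for all $i\le j$,*
$$\sum_{k=i}^j\langle c_k-q_k,f_k+g_k\rangle\le4F\sqrt{LT}.$$

Under the assumptions of Theorem 3 we have $T\ge L$ and
$$4\lambda N\iota=R/4,\qquad\kappa T\le R/4,\qquad4\sqrt{LNT}\le R/8,\qquad L\le R/8. \tag{6}$$
For Algorithm 1, Lemma 4(a) gives $u_s(\pi_s)\le\mathbb E_s\zeta_s$. Hence, by (5),
$$\sum_{s\le T}u_s(\pi_s)\le4N\iota. \tag{7}$$

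**Lemma 6.** *Let $I$ be the set of regular episodes in some time interval, and put $B_I(\pi)=\lambda\sum_{s\in I}u_s(\pi)$. For every $\pi$,*
$$\sum_{s\in I}v_s(\pi)+\tfrac34B_I(\pi)\le\sum_{s\in I}\underline v_s(\pi_s)+\tfrac58R .$$

*Proof.* Apply Lemma 5 to the regular episodes, with $f=r_s$, $g=\lambda b_s$ and $F=\sqrt N$. The comparators $\mu(\pi,\underline P_s)$ are nondecreasing because the subkernels are. Using (7),
$$\sum_{s\in I}\underline v_s(\pi)+B_I(\pi)\le\sum_{s\in I}\underline v_s(\pi_s)+4\lambda N\iota+4\sqrt{LNT}.$$
By Lemma 4, $\underline v_s(\pi)\ge v_s(\pi)-\frac\lambda4u_s(\pi)-\kappa$. Now use (6). ∎

Many spare episodes explore every policy. Few spare episodes mean that the learner had little surplus, and then Lemma 6 limits the bonus available to any good policy. The following lemma combines these two observations.

**Lemma 7.** *For every $t\le T$, $\ \min_{s\le t}u_s(\pi_t^*)\le36N\iota\rho_t/t$.*

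*Proof.* Let $I$ be the set of regular episodes up to $t$, let $m=t-|I|$, and write $B=B_I$. The first episode is regular, so $\tau=\max I$ exists. Since episode $\tau$ is regular,
$$\sum_{s\in I}\underline v_s(\pi_s)\le G_{\tau-1}+L\le\overline V_{\tau-1}+L.$$
Bound $\overline V_{\tau-1}$ by Lemma 4(d), using part (c) in regular episodes and $\ell_s\le1$ in spare ones. This gives a policy $\bar\pi$ with
$$\overline V_{\tau-1}\le V_t(\bar\pi)+\tfrac14B(\bar\pi)+\kappa T+Lm .$$
Also, $\sum_{s\in I}v_s(\pi)\ge V_t(\pi)-Lm$. Lemma 6 and (6) therefore yield, for every $\pi$,
$$V_t(\pi)+\tfrac34B(\pi)\le V_t(\bar\pi)+\tfrac14B(\bar\pi)+2Lm+R .$$
Taking $\pi=\bar\pi$ gives $B(\bar\pi)\le4Lm+2R$. Taking $\pi=\pi_t^*$ then gives
$$B(\pi_t^*)\le4Lm+2R. \tag{8}$$
Each difference $\max_\pi v_s(\pi)-v_s(\pi_t^*)$ is nonnegative, and these differences sum to $D_t$. So Lemma 6 also gives
$$B(\pi_t^*)\le\tfrac43D_t+R. \tag{9}$$

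Let $u=\min_{s\le t}u_s(\pi_t^*)>0$ and $z=tu/(4N\iota)$. Spare episodes maximize $u_s$, so (7) implies $mu\le4N\iota$. Equivalently, $m\le t/z$. The regular episodes give $(t-m)u\le B(\pi_t^*)/\lambda$. Adding the two inequalities yields
$$z\le1+4B(\pi_t^*)/R .$$
By (8), $z\le9+16Lt/(Rz)$, and hence $z\le9+4\sqrt{Lt/R}$. By (9), $z\le5+\frac{16}3D_t/R$. Thus $z\le9\rho_t$. ∎

It remains to turn exploration of this one policy into accurate reports. We use a pessimistic estimate, as in offline reinforcement learning (Yin and Wang, 2021). The proof is in Appendix C.

**Lemma 8.** *From the first $t$ episodes of any learner, one can compute $\hat\pi_t$ and $\hat V_t\in[0,Lt]$, using $O(\ln T)$ dynamic programs, with the following property. On $\mathcal E$, for every $u\ge1/T$ with $\min_{s\le t}u_s(\pi_t^*)\le u$,*
$$\max\{\mathrm{Id}_t,\mathrm{Ev}_t\}\le Ct\big(L\sqrt{\iota u}+L^5|\mathcal X|\iota u\big).$$

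*Proof of Theorem 3.* If no episode up to $t$ is spare, Lemma 6 gives $\mathrm{Reg}_t\le5R/8$. Otherwise let $\tau\le t$ be the last spare episode. Then
$$V_{\tau-1}^*\le\overline V_{\tau-1}<G_{\tau-1}\le\sum_{s<\tau}v_s(\pi_s).$$
So the episodes before $\tau$ contribute no positive regret against any policy. Episode $\tau$ contributes at most $L\le R/8$, and the later ones at most $5R/8$ by Lemma 6. Hence $\mathrm{Reg}_t\le3R/4$. The error bound follows from Lemmas 7 and 8.

The complement of $\mathcal E$ adds at most $L$ to each expectation. Finally, let $T\ge N^{16}$. Then $\iota=O(\ln T)$ and $\rho_T\le2T^{1/4}$. At $t=T$, the ratio of the second error term to the first is
$$L^4|\mathcal X|\iota\sqrt{N\rho_T/T}=O\big(N^{11/2}\iota\,T^{-3/8}\big)=O\big(\iota\,T^{-1/32}\big)=O(1).\qquad∎$$

## 7 Conclusions and future work

Arbitrary rewards and unknown transitions can be handled together at essentially no extra cost in regret. We have shown that the combination does have a cost when the learner must also identify or evaluate its benchmark, or stay close to it on both sides. Under (1) and for $T\ge N^{16}$, we determined the cost of identification and evaluation up to logarithmic factors in all parameters. By Proposition 2, full information improves the exponent for identification, although it does not improve the leading order of the regret.

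The trade-off is between two worst cases. On the falling sequence itself, the learner's regret may be negative: it can beat the best policy while being unable to name it.

Several questions remain. The requirement $T\ge N^{16}$ is surely not the best possible. We have not determined the dependence of the absolute regret on $|\mathcal X|$. Our upper bounds also use that the rewards are fixed in advance, and we do not know how the trade-off changes when rewards may depend on past trajectories.

## A Proofs for Section 4.3

### Theorem 2: the lower bound

Use the environment of Section 4.1 with $m=T/2$, so that $\Delta=1/2$. Put
$$n=\tfrac19J^{1/3}T^{2/3},\qquad Z=Hn/6,\qquad\varepsilon=\tfrac16\sqrt{J/n}=\tfrac12(J/T)^{1/3}\le\tfrac14 .$$
Then $Z\ge LN^{1/3}T^{2/3}/200$. Suppose that $\mathbb E|\mathrm{Reg}_T|\le Z$ on every problem.

Let $M_1$ and $M_2$ be the sums, over the first and second half respectively, of the probabilities that $\pi_t$ uses a risky pair. These are functions of the learner's history. Under $P_0$, the steady sequence gives $\mathbb E_0M_1\le2Z/H$. The same holds for the falling sequence, which we use from now on.

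Under $P_0$ the regret equals $Y=\frac H2(M_1-M_2)$. Hence $\mathbb E_0M_2\le4Z/H$ and $\mathbb E_0(M_1+M_2)\le n$. By Markov's inequality, the event
$$\{|Y|\le4Z,\ M_1+M_2\le4n\}$$
has $P_0$-probability at least $1/2$. Some pair $j$ is used at most $n/J$ times in expectation. By Lemma 1, the event has $P_j$-probability at least $1/4$.

Under $P_j$, the regret is at least $Y+H\varepsilon(T-M_1-M_2)$. Since $4n\le T/2$, we obtain
$$Z\ge\tfrac14\big(H\varepsilon T/2-4Z\big).$$
This says that $H\varepsilon T\le16Z$, whereas $H\varepsilon T=27Z$. ∎

### Theorem 2: the upper bound

In each of the first $k=\lceil T^{2/3}\rceil$ episodes, follow a maximizer of $u_s$. On $\mathcal E$, (5) gives some $s\le k$ with $\max_\pi u_s(\pi)\le4N\iota/k$. By Lemma 4(c) and monotonicity, $\ell_{k+1}(\pi)\le8\iota\sqrt{|\mathcal X|N/k}$ for all $\pi$.

Afterwards, run exponential weights over the set $\Pi$ of deterministic policies, with gains $g_t(\pi)=W(r_t,\pi,\underline P_{k+1})$ and a constant rate $\beta$. With the usual tuning, its weight vectors $p_t$ have regret at most $L\sqrt{T|\mathcal X|\ln|\mathcal A|}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). This regret is nonnegative, because Jensen's inequality gives
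$$\sum_t\langle p_t,g_t\rangle\le\frac1\beta\ln\Big(\frac1{|\Pi|}\sum_{\pi\in\Pi}e^{\beta\sum_tg_t(\pi)}\Big)\le\max_\pi\sum_tg_t(\pi).$$
Sampling from $p_t$ changes the total by at most $L\sqrt T$ in mean absolute value. Lemma 4(b) now gives
$$\mathbb E|\mathrm{Reg}_T|=O\Big(Lk+LT\iota\sqrt{|\mathcal X|N/k}+L\sqrt{T|\mathcal X|\ln|\mathcal A|}\Big).$$
When $P$ is known, the first phase is unnecessary and only the last term remains. ∎

### Proposition 1

Take the environment with a single leaf $x_0$, one safe and one risky action, and chains of length one. Use the falling sequence with $m=T/2$.

In episode $t$, FPOP maximizes the value of the perturbed cumulative reward jointly over policies and over its confidence set. For the risky pair, that set lies in an $L_1$-ball of radius $\beta_t=\sqrt{6\ln(10T^2)/\max\{1,k_t\}}$. Here $k_t$ is the pair's count at the start of the current epoch. By the doubling rule, $k_t$ is at least half the current count.

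Under $P_0$, two things hold with probability $1-O(1/T)$. First, all confidence sets contain $P_0$, by Hoeffding's inequality. Second, all of the at most $10T$ perturbations are below $y=\sqrt T\ln(10T^2)$.

On this event, the safe action has optimistic value at least $\min\{t-1,T/2\}$. The risky action has optimistic value at most $(t-1)/2+T\beta_t+2y$. So FPOP can choose the risky action only if
$$\min\{t-1,T-t+1\}\le2T\beta_t+4y .$$
After $T^{2/3}$ risky episodes, the right-hand side is $O(T^{2/3}\sqrt{\ln T})$. The expected number of risky episodes is therefore at most some $n=O(T^{2/3}\sqrt{\ln T})$, with $n\ge1$.

Let $\varepsilon=1/(6\sqrt n)$, and let $P_\pm$ send the risky action to the good state with probability $1/2\pm\varepsilon$. By Lemma 1 and the triangle inequality, the two induced laws are within $1/2$ in total variation. If the reported policy takes the risky action with probability $p$, then
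$$\mathbb E_+(1-p)+\mathbb E_-p\ge\tfrac12. \tag{10}$$
The two expected identification errors thus sum to at least $T\varepsilon/2$. So do the evaluation errors, since the two values of $V_T^*$ differ by $T\varepsilon$. ∎

### Proposition 2

In the first half, let the safe action pay $1$ and the risky action pay independent Bernoulli rewards. Suppose their mean is $1/2$. The second half might continue in the same way, so the regret bound allows at most $2R$ risky episodes in expectation in the first half.

Now let the two actions pay $0$ and $1/2$ in the second half, and consider the Bernoulli means $1/2\pm\varepsilon$ with $\varepsilon=1/(6\sqrt{2R})$. Lemma 1 gives (10) again.

The total reward of the risky action minus that of the safe one has mean $\pm\varepsilon T/2$ and standard deviation at most $\sqrt{T/8}$. For one of the signs, therefore,
$$\mathbb E\,\mathrm{Id}_T\ge\varepsilon T/8-\sqrt{T/8}\ge T/(70\sqrt R)-\sqrt T.$$
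Some fixed realization of the rewards attains this average. ∎

## B Proofs of Lemmas 3 and 5

**Lemma 3.** If $\hat p$ is the mean of $k$ independent Bernoulli($p$) variables, Chernoff's bound gives $\mathbb P[k\,\mathrm{kl}(\hat p,p)>\iota]\le2e^{-\iota}$. Since $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$, (3) fails with probability at most $2|\mathcal X|NTe^{-\iota}$.

The functions $h_t$ are fixed and take values in $[0,L]$. By Bernstein's inequality, (4) fails with probability at most $2NT^2e^{-\iota}$.

Each pair is visited at most once per episode, so $\sum_s\zeta_s\le N(2+\ln T)\le N\iota$. We have $\zeta_s\in[0,L]$, and $e^{-z}\le1-z/2$ on $[0,1]$. Therefore
$$\exp\Big(\frac1L\sum_{s\le t}\big(\tfrac12\mathbb E_s\zeta_s-\zeta_s\big)\Big)$$
is a supermartingale. With probability at least $1-e^{-\iota}$, it follows that $\sum_s\mathbb E_s\zeta_s\le2N\iota+2L\iota\le4N\iota$.

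The three failure probabilities sum to at most $1/T$. ∎

**Lemma 5.** The projection inequality and the definition of $y_{k+1}$ give
$$2\eta\langle c_k-q_k,g_k\rangle\le\|c_k-y_k\|^2-\|c_k-q_k\|^2,$$
$$2\eta\langle c_k-q_k,f_k\rangle\le\|c_k-q_k\|^2-\|c_k-y_{k+1}\|^2+L/T .$$
Since $\eta F\le1$, every entry of $y_k$ is at least $-1$, and $\|y_k\|^2\le4L$.

Put $\phi(c)=\|c\|_2^2+2\|c\|_1$, so that $\phi(c_j)\le3L$. For $c\ge c'\ge0$,
$$\|c-y_k\|^2-\|c'-y_k\|^2\le\phi(c)-\phi(c').$$
Sum the first two inequalities over $k=i,\dots,j$. Apply the last one with $(c,c')=(c_i,0)$ for $k=i$, and with $(c_k,c_{k-1})$ for $k>i$. The total is at most $\|y_i\|^2+\phi(c_j)+L\le8L$. Divide by $2\eta$. ∎

## C Proof of Lemma 8

Write $h=h_t$, $\sigma=\sigma_t$, $\bar r=\bar r_t$ and $n=n_{t+1}$. Put $K=64L^3|\mathcal X|\iota$ and $w=1/(n+K)$.

**The reports.** Let $\tilde P$ be the empirical transition function after episode $t$, with every transition seen fewer than $36L^2\iota$ times set to zero. A similar truncation is used by Li and Tsuchiya (2026). Define
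$$U(\pi)=W(w,\pi,\tilde P),\qquad\psi_\theta(z)=2L\sqrt\iota\,(\theta+z/\theta)+4L^2Kz,$$
$$\Psi(\pi,\theta)=W(\bar r,\pi,\tilde P)-\psi_\theta(U(\pi)).$$
Maximize $\Psi$ over $\pi$ and $\theta\in\{2^{-k}:0\le k\le\lceil\log_2T\rceil\}$. This takes one dynamic program for each $\theta$. Report the maximizing policy, together with $t$ times the maximum, clipped to $[0,Lt]$.

**Comparing the models.** On a retained transition, (3) gives $|\sqrt{P/\tilde P}-1|\le1/(6L)$. Consequently $|\tilde P/P-1|\le1/(2L)$ there, and
$$\mu(\pi,\tilde P)\le2\mu(\pi,P). \tag{11}$$
On a discarded transition from a visited pair, (3) gives $P\le49L^2\iota/n$. So Lemma 2 applies to $\tilde P$ with
$$\gamma\le\min\{1,K/n\}\le2Kw. \tag{12}$$

By Lemma 4(a), a transition that is bad for $\underline P_s$ has $P\le64L^2\iota b_s$. So Lemma 2 applies to $\underline P_s$ with $\gamma\le Kb_s/L$. For $s\le t$ we have $w\le b_s$ and $w\le1/K$, and hence $W(w,\pi,P)\le4u_s(\pi)$. Together with (11) and $U\le L/K$, this gives
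$$U(\pi_t^*)\le\bar u:=\min\{1,8u\}. \tag{13}$$

**The estimation error.** We use a total variance argument, as in Azar et al. (2017). Since $0\le(Ph)(x,a)\le h(x)\le L$ and $h(x_L)=0$, along a path generated by any $\pi$ under $P$,
$$W(\sigma^2,\pi,P)\le\mathbb E\sum_{l<L}\big[h(x_l)^2-(Ph)(x_l,a_l)^2\big]\le2L\,\mathbb E\sum_{l<L}\big[h(x_l)-(Ph)(x_l,a_l)\big]\le2L^2 .$$

Let $e=(\tilde P-P)h$. If $n\ge K$, then (4) and the bound $36L^2|\mathcal X|\iota/n$ on the discarded mass give $|e|\le\sigma\sqrt{2\iota/n}+K/n$. If $n<K$, then $|e|\le L$. In both cases
$$|e|\le2\sigma\sqrt{\iota w}+2LKw.$$
By Cauchy–Schwarz and (11), for all $\pi$ and $\theta$,
$$|W(e,\pi,\tilde P)|\le4L\sqrt{\iota U(\pi)}+2LKU(\pi)\le\psi_\theta(U(\pi))-2L^2KU(\pi). \tag{14}$$

**Conclusion.** Let $g(x,a)=h(x)-\bar r(x,a)-(Ph)(x,a)$, which lies in $[0,L]$. Telescoping over the layers gives
$$h(x_0)-W(\bar r,\pi,P)=W(g,\pi,P),\qquad h(x_0)-W(\bar r,\pi,\tilde P)=W(g-e,\pi,\tilde P).$$
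By (14), and then by Lemma 2 with (12),
$$h(x_0)-\Psi(\pi,\theta)\ge W(g,\pi,\tilde P)+2L^2KU(\pi)\ge\tfrac12W(g,\pi,P)\ge0 .$$
Since $V_t^*=t\,h(x_0)$, both errors are at most $2t\,(h(x_0)-\max\Psi)$.

The function $g$ vanishes on the actions of $\pi_t^*$. So (13) and (14) give $h(x_0)-\Psi(\pi_t^*,\theta)\le2\psi_\theta(\bar u)$. As $1/T\le\bar u\le1$, the grid contains some $\theta\in[\sqrt{\bar u}/2,\sqrt{\bar u}]$. For this $\theta$,
$$\psi_\theta(\bar u)\le6L\sqrt{\iota\bar u}+4L^2K\bar u,$$
which proves the lemma. ∎

## D Proof of Theorem 4

We use the main theorem of Li and Tsuchiya (2026). For any layered problem with rewards fixed in advance, their algorithm has, with probability at least $1-11\delta$, regret
$$O\Big(L\sqrt{NT}\ln^2\tfrac{NT}\delta+L^2|\mathcal X|^3|\mathcal A|^2\max\{N,L^2\}\ln\tfrac N\delta\Big).$$
Call this algorithm, with horizon $T$ and $\delta=1/(11T)$, the *base learner*. For $T\ge N^{16}$ the bound is $O(L\sqrt{NT}\iota^2)$. It also applies to shorter sequences, by padding them with zero rewards.

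Since $\iota=\Theta(\ln T)$ and $R$ may be rescaled, it suffices to obtain regret $O(R)$ whenever $L\sqrt{NT}\iota^2\le R\le LT$. Keep $\lambda$ and $\kappa$ as before, and set
$$m=\big\lceil\tfrac14\sqrt{RT/L}\big\rceil,\qquad T_0=T-m\ge T/2.$$
Then $m\ge T^{3/4}/4$ and $\kappa T\le256L|\mathcal X|\sqrt{NT}$. Hence $R+\kappa T=O(Lm)$.

**The first $T_0$ episodes.** Let $\nu_t$ be the policy that the base learner would use next. Run the recursion of Lemma 5 with
$$\mathcal K_t=\{\alpha\mu(\pi,\underline P_t):0\le\alpha\le1,\ \pi\text{ a policy}\},\qquad g_t=\lambda b_t,\qquad F=3\sqrt{LN}.$$
Write $q_t=\alpha_t\mu(\pi_t',\underline P_t)$, and toss a fair coin $\xi_t\in\{0,1\}$.

- If $\xi_t=1$, follow $\nu_t$ and pass the outcome to the base learner.
- If $\xi_t=0$, follow $\pi_t'$ with probability $\alpha_t$ and $\nu_t$ otherwise. Pass nothing to the base learner.

Let $z_t\in[0,L]$ be the reward collected, and set
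$$f_t(x,a)=r_t(x,a)-2\xi_tz_t\,\mathbb I\{x=x_0\}.$$
Then $\|f_t\|_2\le\sqrt N+2L\sqrt{|\mathcal A|}\le F$.

In what follows, sums run over $t\le T_0$. Put
$$Z=\sum z_t,\qquad\Sigma=\sum v_t(\nu_t),\qquad B(\pi)=\lambda\sum u_t(\pi).$$
We have $\mathbb E_t[2\xi_tz_t]=v_t(\nu_t)$. On $\mathcal E$, we also have
$$\mathbb E_tz_t\ge v_t(\nu_t)+\tfrac12\mathbb E_t\langle q_t,f_t\rangle,\qquad\mathbb E_t\zeta_t\ge\tfrac12\langle q_t,b_t\rangle .$$

Given the coins, the base learner faces a fixed reward sequence. So $\sum\xi_t(v_t(\pi^*_{T_0})-v_t(\nu_t))\le O(R)$ with probability at least $1-1/T$.

Apply Azuma's inequality to this sum and to the sums of $\xi_tz_t$, $z_t$ and $\langle q_t,f_t\rangle$. The increments are $O(L)$, so the deviations are $O(L\sqrt{T\iota})=O(R)$. With probability $1-O(1/T)$, the event $\mathcal E$ holds and
$$\Sigma\ge V^*_{T_0}-O(R),\qquad\sum2\xi_tz_t\le\Sigma+O(R),\qquad Z\ge\Sigma+\tfrac12\sum\langle q_t,f_t\rangle-O(R). \tag{15}$$
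We work on this event. Its complement adds $O(L)$ to each expectation.

By (5), $\lambda\sum\langle q_t,b_t\rangle\le R/2$. Apply Lemma 5 with the comparator $0$, and then with the comparators $\mu(\pi,\underline P_t)$. Using Lemma 4 and the second inequality of (15), for every $\pi$,
$$\sum\langle q_t,f_t\rangle\ge\max\big\{0,\ V_{T_0}(\pi)+\tfrac34B(\pi)-\kappa T-\Sigma\big\}-O(R).$$
Combining this with (15) gives
$$Z\ge V^*_{T_0}-O(R),\qquad Z\ge\tfrac12V^*_{T_0}+\tfrac12V_{T_0}(\pi)+\tfrac38B(\pi)-O(Lm). \tag{16}$$

**The last $m$ episodes.** There are two cases.

If $Z\ge\overline V_{T_0}+Lm$, follow a maximizer of $u_t$ in every remaining episode. The learner has already collected $Z\ge V_T^*$. By (5), $\min_su_s(\pi_T^*)\le4N\iota/m$.

Otherwise, run a fresh copy of the base learner. Its conditional expected regret on these episodes is $O(R)$, and the first inequality of (16) accounts for the earlier ones. By Lemma 4(c) and (d), some policy $\bar\pi$ satisfies
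$$Z\le V_{T_0}(\bar\pi)+\tfrac14B(\bar\pi)+O(Lm).$$
Taking $\pi=\bar\pi$ in (16) gives $B(\bar\pi)=O(Lm)$. Next take $\pi=\pi_T^*$, and use $V_{T_0}(\pi_T^*)\ge V^*_{T_0}-Lm$. This gives $B(\pi_T^*)=O(Lm)$. Hence
$$\min_su_s(\pi_T^*)=O\Big(\frac{Lm}{\lambda T}\Big)=O\Big(\frac{N\iota}m\Big).$$

The expected regret equals $V_T^*$ minus the expected reward collected, so the two cases together bound it by $O(R)$. In both cases, Lemma 8 with $u=CN\iota/m$ bounds the errors by
$$O\Big(LT\iota\sqrt{N/m}\,\big(1+L^4|\mathcal X|\iota\sqrt{N/m}\big)\Big).$$
Since $m\ge T^{3/4}/4$ and $T\ge N^{16}$, the last factor is $O(1)$. Substituting the value of $m$ gives $O(L\sqrt{NT}(LT/R)^{1/4}\ln T)$. ∎
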